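\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nash Learning from Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (NLHF) aligns a language model by solving a preference game with a KL penalty towards a reference policy. Its original algorithm trains the model against a geometric mixture of the model and the reference. The game, the penalty and the mixture were all introduced as design choices.

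We derive all three from axioms. We consider arbitrary rules that turn a preference model, a reference policy and an amount of feedback into a policy. We require continuity, invariance to paraphrases, consistency across populations, respect for dominance, and independence of unrelated questions, and we determine every rule with these properties. Unless it ignores the feedback, such a rule returns a policy that is the KL-regularized best response to a fixed average of geometric mixtures of that same policy and the reference. A temperature and the law of the mixing exponent are the only free parameters.

One further requirement, on a single preference model with three responses, leaves only the regularized Nash equilibrium. A second characterization covers rules that see the annotators' complete rankings. There, consistency and dominance are replaced by the requirement that no group be worse off for having given feedback, and regularized NLHF is again the only answer.
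\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and maximizes it near a reference policy $\mu$. When annotators disagree, a single reward may not describe their preferences. \citet{munos} therefore proposed to keep the whole preference model $\P(y\succ y')$ and to return the Nash equilibrium of a KL-regularized game built from it. Their algorithms Nash-MD and Nash-MD-PG improve a policy $\pi$ against the opponent $\pi^{1-\beta}\mu^{\beta}$, suitably normalized. They supported the objective with examples, and proposed other mixtures and a decaying $\beta$ as topics for further study.

Examples can show that one method is better than another, but they say nothing about the methods nobody has tried. Should alignment be a game at all? If so, who should the opponent be, and why should the penalty be a KL divergence? Without a reference policy, social choice theory has an answer: the unregularized equilibrium, or maximal lottery, is characterized by consistency axioms \citep{bbs}. That theorem does not cover the objective used in practice, which is single-valued, continuous and anchored to $\mu$.

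\paragraph{The axiomatic approach:}
We regard an alignment method as a black box that outputs a policy, and we list five properties it should have. None of them mentions an objective function, an opponent, an equilibrium or a divergence. We then find all black boxes with these properties.

\paragraph{Our contributions:}
First, we prove a complete classification (Theorem~\ref{thm:main}). The nontrivial rules satisfying the axioms are exactly those given by
\[
\pi(y)\propto\mu(y)\exp\Big(\frac{\lambda}{\tau}\int \P(y\succ\pi^\beta)\,m(d\beta)\Big),
\qquad \pi^\beta(y)\propto\pi(y)^{1-\beta}\mu(y)^\beta .
\]
Here $\lambda$ is the amount of feedback, $\tau>0$ is a constant, and $m$ is a probability measure on $(-\infty,1]$ or on $[1,\infty)$. The point masses $m=\delta_\beta$ with $\beta\in[0,1]$ give the stationary policies of Nash-MD-PG. Thus the geometric mixture, which entered NLHF through mirror descent, generates every opponent that a rule satisfying the axioms can have.

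Second, we identify the regularized Nash equilibrium, $m=\delta_0$, inside this family (Theorem~\ref{thm:nash}). It is the only member that, given enough feedback, treats three symmetric groups of annotators equally whatever the reference. Any fixed $\beta\notin\{0,1\}$ can yield a policy that loses to its own reference with probability arbitrarily close to one (Proposition~\ref{prop:lose}).

Third, we drop the assumption that the input is a pairwise preference model. Among nontrivial rules that read complete rankings and satisfy three of our axioms, only regularized NLHF guarantees that feedback never backfires on those who give it (Theorem~\ref{thm:part}).

\section{Prior work}

\paragraph{Learning from general preferences.}
The unregularized equilibrium is the maximal lottery of \citet{fishburn} and the von Neumann winner of \citet{dudik}. IPO \citep{azar} computes a regularized best response to a fixed opponent. \citet{calandriello} described the stationary policies of Nash-MD-PG, and \citet{chen} studied iterated IPO with arithmetic mixtures as sampling policies. Algorithmic work such as \citet{tiapkin} takes the regularized equilibrium as the given target.

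\paragraph{Alignment as social choice.}
Axiomatic and welfare properties of alignment methods are studied by \citet{ge}, \citet{jackpot} and \citet{golz}, among others; see the survey of \citet{survey}. The closest framework is that of \citet{holliday}, who analyse DPO and regularized NLHF axiomatically as voting rules that depend on a reference lottery. We claim no novelty for the fact that NLHF satisfies any particular axiom. Our subject is the converse. We know of no earlier result that derives the regularized equilibrium without assuming its opponent, or that derives the geometric mixtures.

\paragraph{Characterizations by consistency and participation.}
Population consistency underlies the characterizations of scoring rules \citep{young}, of maximal lotteries \citep{bbs,bb26} and of Nash equilibrium \citep{bb24}. We borrow from the work of Brandl, Brandt and Seedig the technique of cloning alternatives, permuting them and averaging. The participation axiom of Section~\ref{sec:part} is due to \citet{bbh}, who combine it with homogeneity and Condorcet consistency to obtain maximal lotteries. These results involve no reference policy and no regularization.

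\paragraph{Characterizations by independence.}
\citet{sstw} characterize Nash equilibrium and logit quantal response equilibrium \citep{qre} using an axiom on products of games. Our axiom A5 is its single-valued analogue, and our Lemma~\ref{lem:additive} follows their argument. Their monotonicity axioms evaluate each action against the strategy that the other player uses, so the opponent is part of the hypothesis. Here it is unknown whether an opponent exists, and finding it is the main difficulty. Our construction of a measure on the extended real line by separation is in the spirit of \citet{mpst}.

\section{Alignment rules and their axioms}\label{sec:axioms}

We fix a prompt and omit it from the notation. An \emph{instance} consists of a finite set of responses $\Y$, a reference policy $\mu\in\Delta(\Y)$ with full support, a preference model $\P$, and a weight $\lambda>0$. A preference model is a function with values in $[0,1]$ such that $\P(y\succ z)=1-\P(z\succ y)$. It extends to policies by taking expectations. One can think of $\P$ as the preferences of a panel of annotators and of $\lambda$ as the size of the panel. Equivalently, $\lambda$ is the setting that says how much the feedback counts against the reference.

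An \emph{alignment rule} assigns a policy $f_\lambda(\P,\mu)\in\Delta(\Y)$ to every instance. The policy need not have full support. The \emph{trivial} rule always returns $\mu$.

\subsection{Five requirements}

\paragraph{A1 (Continuity).} For fixed $\Y$ and $\lambda$, the policy $f_\lambda(\P,\mu)$ is continuous in $(\P,\mu)$.

\paragraph{A2 (Paraphrase invariance).} Let $\kappa:\tilde\Y\to\Y$ be onto, let $\mu$ be the image of $\tilde\mu$ under $\kappa$, and let $\tilde\P(y\succ z)=\P(\kappa(y)\succ\kappa(z))$. Then $f_\lambda(\P,\mu)$ is the image of $f_\lambda(\tilde\P,\tilde\mu)$ under $\kappa$.

In words, splitting an answer into wordings that annotators cannot tell apart does not change its total probability. When $\kappa$ is a bijection, A2 says that the names of responses are irrelevant.

\paragraph{A3 (Population consistency).} If $f_\lambda(\P,\mu)=f_\lambda(\P',\mu)=\pi$, then $f_\lambda(\theta\P+(1-\theta)\P',\mu)=\pi$ for all $\theta\in[0,1]$.

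If two panels of equal size lead to the same policy, so does a panel of that size recruited from both.

\paragraph{A4 (Dominance).} Let $\pi=f_\lambda(\P,\mu)$. If $\P(y\succ x)\ge\P(z\succ x)$ for every $x\in\Y$, then $\pi(y)/\mu(y)\ge\pi(z)/\mu(z)$.

\paragraph{A5 (Independence).} Given two instances $(\Y_i,\mu_i,\P_i,\lambda_i)$, define on $\Y_1\times\Y_2$
\[
\P(y\succ z)\eqdef\frac{\lambda_1\P_1(y_1\succ z_1)+\lambda_2\P_2(y_2\succ z_2)}{\lambda_1+\lambda_2}.
\]
Then $f_{\lambda_1+\lambda_2}(\P,\mu_1\otimes\mu_2)=f_{\lambda_1}(\P_1,\mu_1)\otimes f_{\lambda_2}(\P_2,\mu_2)$.

Here a prompt contains two unrelated questions. The reference answers them independently, and each panel cares about only one of them. The axiom says that it makes no difference whether the questions are posed together or separately.

\subsection{Margins}\label{sec:margins}

The \emph{margin} of an instance is the antisymmetric matrix $A(y,z)\eqdef\lambda(\P(y\succ z)-1/2)$. We write $A(p,q)=p^\top Aq$ and identify responses with point masses.

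Suppose two instances have the same reference and margin, with weights $\lambda<\lambda'$. The second is obtained by combining the first, as in A5, with a one-response instance of weight $\lambda'-\lambda$. So under A2 and A5 a rule is a function $f(A,\mu)$, defined for every real antisymmetric matrix $A$. Any bounded set of margins can be represented with a common weight. Hence A1--A4 are equivalent to the same statements with $A$ in place of $\P$, and A5 reads
\[
f(A_1\oplus A_2,\mu_1\otimes\mu_2)=f(A_1,\mu_1)\otimes f(A_2,\mu_2),
\]
where $(A_1\oplus A_2)(y,z)\eqdef A_1(y_1,z_1)+A_2(y_2,z_2)$.

Two kinds of margin recur below. A reward $r\in\R^\Y$ defines the \emph{additive} margin $\nabla r(y,z)\eqdef r(y)-r(z)$. Three distinct responses define the \emph{cycle} $B_{xyz}$, which has entries $1$ at $(x,y),(y,z),(z,x)$, entries $-1$ at the transposed positions, and $0$ elsewhere.

\section{Mixture rules}

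For a policy $\pi$ with full support, a real number $\beta$ and a probability measure $m$ on $\R$, define the policies
\[
\pi^\beta(y)\eqdef\frac{\pi(y)^{1-\beta}\mu(y)^\beta}{\sum_{z}\pi(z)^{1-\beta}\mu(z)^\beta},
\qquad
\pi^m\eqdef\int\pi^\beta\,m(d\beta).
\]
For $\tau>0$, consider the equation
\begin{equation}\label{eq:fixed}
\pi(y)\propto\mu(y)\exp\Big(\frac{\lambda}{\tau}\,\P(y\succ\pi^m)\Big).
\end{equation}
It says that $\pi$ maximizes $q\mapsto\P(q\succ\pi^m)-(\tau/\lambda)\KL(q,\mu)$. We call $m$ \emph{one-sided} if it is supported in $(-\infty,1]$ or in $[1,\infty)$. The following is proved in Appendix~\ref{app:exist}.

\begin{proposition}[Mixture rules]\label{prop:exist}
If $m$ is one-sided, Equation~\eqref{eq:fixed} has exactly one solution on every instance. The resulting rule $M_{\tau,m}$ is nontrivial and satisfies A1--A5.
\end{proposition}

Several known methods are of this form.
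\begin{itemize}
\item For $m=\delta_0$ the policy is the regularized best response to itself. It is the regularized Nash equilibrium of \citet{munos}, with coefficient $\tau/\lambda$. We call $M_{\tau,\delta_0}$ \emph{regularized NLHF}.
\item For $m=\delta_1$ it is the regularized best response to $\mu$, that is, IPO with data drawn from $\mu$.
\item For $m=\delta_\beta$ with $0<\beta<1$ it is the stationary policy of Nash-MD-PG with the sequence-level mixture \citep{calandriello}.
\end{itemize}

The proofs use logarithmic coordinates. The \emph{score} of a policy is $u=\log(\pi/\mu)$, and $\equiv$ denotes equality of vectors up to an additive constant. Put $c=1/\tau$, and let $\omega$ be the law of $\alpha=1-\beta$ under $m$. For $v\in\R^\Y$, define the policies
\[
\nu_\alpha(v)\propto\mu\,e^{\alpha v},\qquad w(v)\eqdef\int\nu_\alpha(v)\,\omega(d\alpha).
\]
Then Equation~\eqref{eq:fixed} becomes
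\begin{equation}\label{eq:score}
u\equiv c\,A\,w(u),
\end{equation}
and $m$ is one-sided exactly when $\omega$ is supported in $[0,\infty)$ or in $(-\infty,0]$. We also write $J(p,q)\eqdef\KL(p,q)+\KL(q,p)$.

\section{Classification of alignment rules}

Our main result is that there are no other rules. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
A nontrivial alignment rule satisfies A1--A5 if and only if it equals $M_{\tau,m}$ for some $\tau\in(0,\infty)$ and some one-sided probability measure $m$ on $\R$. The pair $(\tau,m)$ is determined by the rule.
\end{theorem}

The same $\tau$ and $m$ serve for all response sets, references and preference models.

\paragraph{Where the geometric mixtures come from.}
By A2 and A3, averaging the margin over responses of equal score does not change the output. Together with A4, this bounds the difference between two scores by the largest advantage of one response over the other against $\mu$ \emph{conditioned on a level set of the score}. Now pose the same question $n$ times. By A5, a level set consists of the sequences with a given total score. Conditioning independent draws from $\mu$ on the value of $\sum_i u(y_i)$ tilts each of them, for large $n$, to some $\mu e^{\alpha u}$. This is the geometric mixture with $\beta=1-\alpha$. A separation argument then turns the inequalities for all instances into one identity with one measure.

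\paragraph{Why the measure is one-sided.}
Exponents $\beta<1$ tilt the opponent towards the responses that alignment promotes, and exponents $\beta>1$ towards those it demotes. If both kinds occur, Equation~\eqref{eq:fixed} has two solutions on some instance with four responses. The axioms force every solution to be the output, so they leave no room for a selection between the two.

\paragraph{Comparison with RLHF.}
Suppose a Bradley--Terry reward is fitted to pairs drawn from $\mu$ and then maximized with a KL penalty. On two responses, the resulting score difference is proportional to $\log(p/(1-p))$, where $p$ is the preference probability. Every mixture rule makes it proportional to $p-1/2$. So RLHF lies outside the family, however its temperature depends on $\lambda$.

\section{Singling out the Nash equilibrium}

To illustrate diversity of preferences, \citet[Section~3.2]{munos} consider three equally frequent types of annotator and three responses. Up to relabeling, their preference model is
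\[
\P_\circ(1\succ2)=\P_\circ(2\succ3)=\P_\circ(3\succ1)=2/3,
\]
and they argue that the uniform policy is the appropriate outcome. Under A1--A5, agreeing with them about this one example commits us to their solution on every instance. Recall that $\pi$ is a Nash equilibrium of $\P$ if $\P(y\succ\pi)\le1/2$ for all $y$, and that $y$ is a \emph{Condorcet winner} if $\P(y\succ z)>1/2$ for all $z\ne y$.

\begin{theorem}\label{thm:nash}
For a nontrivial rule satisfying A1--A5, the following are equivalent.
\begin{enumerate}
\item[(a)] The rule is regularized NLHF for some $\tau>0$.
\item[(b)] For every $\mu$, the policy $f_\lambda(\P_\circ,\mu)$ tends to the uniform policy as $\lambda\to\infty$.
\item[(c)] For every $\P$ and $\mu$, each limit point of $f_\lambda(\P,\mu)$ as $\lambda\to\infty$ is a Nash equilibrium of $\P$.
\item[(d)] The output $\pi$ always satisfies $\P(\pi\succ\mu)\ge1/2$, and the probability of a Condorcet winner tends to $1$ as $\lambda\to\infty$.
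\end{enumerate}
\end{theorem}

Condition (d) is understood through the next result. Both are proved in Appendix~\ref{app:nash}.

\begin{proposition}[Losing to the reference]\label{prop:lose}
The output $\pi$ of $M_{\tau,m}$ satisfies $\P(\pi\succ\mu)\ge1/2$ on all instances if and only if $m$ is supported in $\{0,1\}$. If $m=\delta_\beta$ with $\beta\notin\{0,1\}$, the infimum of $\P(\pi\succ\mu)$ over instances with four responses is $0$.
\end{proposition}

\paragraph{Fixed and decaying mixing coefficients.}
Tabular Nash-MD uses a coefficient that tends to zero, whereas the experiments of \citet{munos} hold it fixed. Proposition~\ref{prop:lose} is a worst-case statement and does not conflict with their good results for intermediate $\beta$. It does show that no fixed $\beta\in(0,1)$, however small, inherits the guarantees of the equilibrium.

\section{Feedback that never backfires}\label{sec:part}

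So far the rule has seen only pairwise preferences. We now give it more. A \emph{panel} is a finite nonnegative measure $\sigma$ on the rankings of $\Y$, with ties allowed. Let $|\sigma|$ be its mass. Let $\P_\sigma(y\succ z)$ be the probability that a random member ranks $y$ above $z$, with ties counted as $1/2$. The margin $A_\sigma=|\sigma|(\P_\sigma-1/2)$ is linear in $\sigma$, and $A_0=0$. A \emph{panel rule} is any map $g(\sigma,\mu)\in\Delta(\Y)$, defined for all finite $\Y$.

Three of the axioms carry over directly. In A1, $g$ is continuous in $(\sigma,\mu)$. In A2, each ranking is pulled back along $\kappa$, so that paraphrases are tied. In A5, the joint panel is the sum of the two panels, where members of the $i$-th rank pairs by their $i$-th coordinate. We replace A3 and A4 by the following requirement \citep{bbh}.

\paragraph{A6 (Participation).} For all $\mu$, all panels $\sigma$ and all nonzero panels $\gamma$,
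\[
\P_\gamma\big(g(\sigma+\gamma,\mu)\succ g(\sigma,\mu)\big)\ge1/2 .
\]
Judged by the group $\gamma$ itself, the model aligned with its feedback is at least as good as the model aligned without it.

\begin{theorem}\label{thm:part}
A nontrivial panel rule satisfies A1, A2, A5 and A6 if and only if, for some $\tau>0$, it is regularized NLHF applied to the margin $A_\sigma$. In that case, with $\pi=g(\sigma,\mu)$ and $\pi'=g(\sigma+\gamma,\mu)$,
\[
|\gamma|\,\big(\P_\gamma(\pi'\succ\pi)-1/2\big)=\tau\,J(\pi,\pi').
\]
\end{theorem}

In particular, such a rule must discard everything in the rankings except the pairwise margins. The last step of the proof is quantitative and needs no axioms. It says that if a method agrees with regularized reward maximization on additive margins, then any departure from NLHF is paid for by some group of annotators.

\begin{proposition}\label{prop:robust}
Fix $\Y$, $\mu$ and $\tau>0$. Let $f$ be any map from margins to policies such that $f(\nabla r)\propto\mu e^{r/\tau}$ for all $r$. Let $A$ be a margin, and let $\pi^*$ be the output of regularized NLHF on $A$. Then there is a panel $\gamma$ such that
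\[
A_\gamma\big(f(A+A_\gamma),f(A)\big)\le-\frac{\tau}{4}\,\|f(A)-\pi^*\|_1^2 .
\]
\end{proposition}

The proofs are in Appendix~\ref{app:part}.

\section{Conclusion and future work}

Five axioms lead to the KL penalty and to opponents built from geometric mixtures. Equal treatment in one symmetric example then leads to the Nash equilibrium. Participation leads to the same equilibrium, and also to the use of a pairwise preference model. Anyone who prefers a different alignment objective must therefore reject one of these requirements.

The results concern the policy that a method aims for, on finite response sets and with unrestricted policies. They do not address estimation error or function approximation. It would be useful to have an approximate version of Theorem~\ref{thm:main}, in the manner of Proposition~\ref{prop:robust}, and to learn which axioms can be kept within a parametric class of policies.

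\appendix

\section{No axiom of Theorem~\ref{thm:main} can be dropped}

Each rule below satisfies four of the five axioms, as one checks directly. None is trivial, and none is a mixture rule.
\begin{itemize}
\item \emph{Without A1.} Condition $\mu$ on the maximizers of $A\mu$. The output can have zeros.
\item \emph{Without A2.} Let $\pi\propto\mu e^{Aq}$, where $q$ is uniform on $\Y$. On $B_{123}$ this returns $\mu$ for every $\mu$. A mixture rule returns $\mu$ only if $A\mu\equiv0$.
\item \emph{Without A3.} Let $\pi\propto\mu e^{Aq}$, where $q\propto\mu e^{A\mu}$. Take $\mu$ uniform on three responses and $A=\nabla r+sB_{123}$. Then $q\propto e^r$, and the score is $r+sB_{123}q$ up to a constant. A mixture rule with these scores would have $c=1$ and $w(r+sB_{123}q)=q$ for all $s\neq0$. If $B_{123}q$ has distinct entries, the left side tends as $s\to\infty$ to one of at most six vectors determined by $\omega$. But $q$ ranges over an open set of policies.
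\item \emph{Without A4.} Let $\pi\propto\mu e^{-A\mu}$. This lowers the probability of high rewards.
\item \emph{Without A5.} Let $\pi(y)\propto\mu(y)e^{\P(y\succ\mu)}$. This does not depend on $\lambda$.
\end{itemize}

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

The policy $w(v)$ is unchanged when a constant is added to $v$. So solutions of Equation~\eqref{eq:fixed} correspond one-to-one to fixed points of $v\mapsto cAw(v)$. By dominated convergence, $w$ is continuous in $(v,\mu)$. The map $v\mapsto cAw(v)$ is thus continuous with bounded range, and Brouwer's theorem gives a fixed point.

Let $v,v'$ be fixed points, and write $w=w(v)$ and $w'=w(v')$. By antisymmetry,
\[
\int\ip{\nu_\alpha(v)-\nu_\alpha(v')}{v-v'}\,\omega(d\alpha)=\ip{w-w'}{v-v'}=cA(w-w',w-w')=0 .
\]
The integrand vanishes at $\alpha=0$ and equals $J(\nu_\alpha(v),\nu_\alpha(v'))/\alpha$ elsewhere. Since $\omega$ is supported on one side of $0$, we get $\nu_\alpha(v)=\nu_\alpha(v')$ for $\omega$-almost every $\alpha$. Hence $w=w'$ and $v=v'$.

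We now check the axioms.
\begin{itemize}
\item A1: the fixed points are locally bounded in $(A,\mu)$, and limits of fixed points are fixed points. Uniqueness then gives continuity.
\item A2: the image of $\nu_\alpha(v\circ\kappa)$ under $\kappa$ is $\nu_\alpha(v)$. So $v\circ\kappa$ is the fixed point of the split instance.
\item A3: for a given $u$, Equation~\eqref{eq:score} is an affine condition on $A$.
\item A4: we have $u(y)-u(z)=c\,(A(y,w)-A(z,w))$, and $w$ is nonnegative.
\item A5: for $v(y)=v_1(y_1)+v_2(y_2)$ we have $\nu_\alpha(v)=\nu_\alpha(v_1)\otimes\nu_\alpha(v_2)$. So $w(v)$ has marginals $w(v_1)$ and $w(v_2)$, and $v$ is the fixed point for $A_1\oplus A_2$.
\end{itemize}
Finally, $(\nabla r)q\equiv r$ for every policy $q$. The rule therefore maps $\nabla r$ to the policy proportional to $\mu e^{cr}$, and it is nontrivial. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

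Proposition~\ref{prop:exist} gives one direction. For the other, let $f(A,\mu)$ be a nontrivial rule satisfying A1--A5. Axiom A4 implies \emph{equal treatment}: two responses with the same row of $A$ have the same ratio $\pi/\mu$.

\subsection{The temperature}

Let $T_t(i,j)=t(i-j)$ be the additive margin on $\{0,1\}$ with rewards $(0,t)$. We always give it the uniform reference.

\begin{lemma}\label{lem:additive}
Suppose $f(A,\mu)$ satisfies A1, A5 and equal treatment. Then there is $c\in\R$ such that $f(\nabla r,\mu)\propto\mu e^{cr}$ for all $\Y$, $r$ and $\mu$.
\end{lemma}

\begin{proof}
Let $q_t$ and $p_t$ be the probabilities that $f(T_t)$ gives to $0$ and $1$. In $T_s\oplus T_t\oplus T_{s+t}$, the responses $(1,1,0)$ and $(0,0,1)$ have the same row. Thus
\[
p_s\,p_t\,q_{s+t}=q_s\,q_t\,p_{s+t}.
\]
It follows that $\{t:0<p_t<1\}$ is closed under addition. This set contains a neighbourhood of $0$, because $p_0=1/2$, so it is all of $\R$. Then $t\mapsto\log(p_t/q_t)$ is additive and continuous, and equals $ct$ for some $c$.

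Now let $\pi=f(\nabla r,\mu)$ and $t=r(y)-r(z)$. In $\nabla r\oplus T_t$, the responses $(y,0)$ and $(z,1)$ have the same row. Hence $\pi(y)/\mu(y)=e^{ct}\,\pi(z)/\mu(z)$.
\end{proof}

\begin{lemma}\label{lem:dom}
Every output of $f$ has full support. Its score $u$ satisfies, for all $y,z$,
\[
u(y)-u(z)\le c\max_x\big(A(y,x)-A(z,x)\big).
\]
Moreover, $c>0$.
\end{lemma}

\begin{proof}
Let $t$ be the maximum on the right. In $A\oplus T_t$, the row of $(z,1)$ dominates that of $(y,0)$. By A4, A5 and Lemma~\ref{lem:additive}, we get $\pi(y)/\mu(y)\le e^{ct}\pi(z)/\mu(z)$. Choosing $y$ with $\pi(y)>0$ shows that every $\pi(z)$ is positive, and taking logarithms gives the bound. Axiom A4 applied to $T_1$ gives $c\ge0$. If $c=0$, all scores would be constant and the rule would be trivial.
\end{proof}

From now on the score $u(A,\mu)$ of the output is well defined and continuous.

\subsection{Averaging within level sets of the score}

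For a nonempty set $C\subseteq\Y$, let $\mu_C$ be $\mu$ conditioned on $C$. A partition of $\Y$ is \emph{level} for $(A,\mu)$ if $u(A,\mu)$ is constant on each of its cells.

\begin{lemma}\label{lem:avg}
Let $\mu$ be uniform, and let $C(y)$ be the cell of $y$ in a level partition. Define $\bar A(y,z)\eqdef A(\mu_{C(y)},\mu_{C(z)})$. Then $f(\bar A,\mu)=f(A,\mu)$.
\end{lemma}

\begin{proof}
A permutation that preserves each cell preserves both $\mu$ and $f(A,\mu)$. By A2, relabeling $A$ by such a permutation does not change the output. The average of all these relabeled matrices is $\bar A$; within a cell, both vanish by antisymmetry. Now apply A3.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\mu$ be uniform, and let $x,y,z$ be distinct responses with the same score. Then $f(A+tB_{xyz},\mu)=f(A,\mu)$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Write $B=B_{xyz}$ and $\pi=f(A,\mu)$. Let $\bar A$ be the average of $A$ for the partition whose only non-singleton cell is $\{x,y,z\}$. For every $s$, the margin $\bar A+sB$ is invariant under rotating $x,y,z$. By A2 the same partition is level for it, and its average is $\bar A$. Two applications of Lemma~\ref{lem:avg} give $f(\bar A+sB,\mu)=f(\bar A,\mu)=\pi$.

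By A3, the margin $(1-\epsilon)A+\epsilon(\bar A+(t/\epsilon)B)$ has output $\pi$ for all $\epsilon\in(0,1)$. Let $\epsilon\to0$ and use A1.
\end{proof}

The next lemma strengthens Lemma~\ref{lem:dom}. Single opponents are replaced by averages over cells.

\begin{lemma}\label{lem:key}
Let $\mu$ have rational entries, and let $\mathcal C$ be a level partition for $(A,\mu)$. Then for all $y,z$,
\[
u(y)-u(z)\le c\max_{C\in\mathcal C}D(C),\qquad D(C)\eqdef A(y,\mu_C)-A(z,\mu_C).
\]
\end{lemma}

\begin{proof}
We first reduce to the case of equal scores. Put $t=(u(y)-u(z))/c$. In $A\oplus T_t$, the distinct responses $(y,0)$ and $(z,1)$ have the same score. The cells $C\times\{i\}$ form a level partition, and the difference of the two rows against such a cell is $D(C)-t$. So it suffices to prove $\max_C D(C)\ge0$ when $y\ne z$ and $u(y)=u(z)$.

Suppose instead that $D(C)<0$ for every $C$. Let $k$ be a large multiple of the denominators of $\mu$. Split each response $x$ into $k\mu(x)$ copies, making the reference uniform, and keep the name $A$ for the margin. By A2 and equal treatment, each copy has the score of its original.

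Choose a copy $y^*$ of $y$ and a copy $z^*$ of $z$, and let $X$ be the set of the other copies of $y$. Define
\[
A'=A+\frac{s}{|X|}\sum_{x\in X}B_{y^*z^*x},\qquad s=-1-A(y,z).
\]
By repeated use of Lemma~\ref{lem:cycle}, $A'$ has the same output as $A$. We have $A'(y^*,z^*)=-1$. Outside the columns $y^*$ and $z^*$, the rows of $y^*$ and $z^*$ have changed by $O(1/k)$.

Consider the partition made of $\{y^*\}$, $\{z^*\}$, and the split cells of $\mathcal C$ with $y^*,z^*$ removed. It is level for $A'$. By Lemma~\ref{lem:avg}, the corresponding average $A''$ of $A'$ has the same output again. The difference $A''(y^*,x)-A''(z^*,x)$ equals $-1$ for $x\in\{y^*,z^*\}$. For $x$ in the cell coming from $C$, it equals $D(C)+O(1/k)$. When $k$ is large, all these numbers are negative. Lemma~\ref{lem:dom} then gives $u(y)<u(z)$, a contradiction.
\end{proof}

\subsection{Every score is attained}

Let $E$ be the space $\R^\Y$ modulo constants. We call $v\in E$ \emph{rational} if all differences $v(y)-v(z)$ are rational. Such vectors are dense in $E$.

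\begin{lemma}\label{lem:homeo}
Let $\mu$ have rational entries, and let $A$ be any margin. The map $\Psi_A:r\mapsto u(A+\nabla r,\mu)$ is a homeomorphism of $E$.
\end{lemma}

\begin{proof}
The map is continuous. By Lemma~\ref{lem:dom}, applied to $(y,z)$ and to $(z,y)$, the difference $b(r)\eqdef\Psi_A(r)-cr$ is bounded on $E$. So $\Psi_A$ is proper. For any $v\in E$, Brouwer's theorem gives a fixed point of $r\mapsto(v-b(r))/c$, so $\Psi_A$ is onto.

Suppose $\Psi_A(r_1)=\Psi_A(r_2)$, and put $A_i=A+\nabla r_i$. By A5, the cells $\{(x,x'),(x',x)\}$ form a level partition for $(A_1\oplus A_2,\mu\otimes\mu)$. Conditioned on such a cell, the two coordinates have the same law $\xi$. The responses $(y,z)$ and $(z,y)$ have equal scores, and the difference of their rows against the cell is
\[
A_1(y,\xi)+A_2(z,\xi)-A_1(z,\xi)-A_2(y,\xi)=(r_1-r_2)(y)-(r_1-r_2)(z).
\]
By Lemma~\ref{lem:key}, this is nonnegative for all $y,z$. Hence $r_1\equiv r_2$. A proper continuous bijection of $E$ is a homeomorphism.
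\end{proof}

\subsection{The mixing measure}

Let $\nu_{+\infty}(v)$ and $\nu_{-\infty}(v)$ be $\mu$ conditioned on the maximizers and on the minimizers of $v$. Then $\alpha\mapsto\nu_\alpha(v)$ is continuous on the compact interval $[-\infty,\infty]$. We need the following form of the classical conditional limit theorem \citep{vcc}. We include a proof because all values of the sum must be covered.

\begin{lemma}\label{lem:gibbs}
Let $u\in\R^\Y$ have rational differences, and let $X_1,X_2,\dots$ be independent with law $\mu$. Let $s_n$ be a possible value of $S_n=\sum_{i\le n}u(X_i)$, and let $\xi_n$ be the law of $X_1$ given $S_n=s_n$. Then a subsequence of $(\xi_n)$ converges to $\nu_\alpha(u)$ for some $\alpha\in[-\infty,\infty]$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $s_n/n\to s$. By exchangeability, $\ip{\xi_n}{u}=s_n/n$.

Suppose $s=\max u$ or $s=\min u$. Then the mass of $\xi_n$ concentrates on the corresponding level set of $u$. The ratio $\xi_n(x)/\mu(x)=\Pr(S_{n-1}=s_n-u(x))/\Pr(S_n=s_n)$ is constant on that set. So $\xi_n\to\nu_{\pm\infty}(u)$.

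Otherwise there is $\alpha\in\R$ such that $\nu\eqdef\nu_\alpha(u)$ satisfies $\ip{\nu}{u}=s$. Choose integer vectors $N_n=n\nu+O(1)$ whose entries sum to $n$. The set
\[
\Big\{\ip{h}{u}:h\in\mathbb Z^\Y,\ \textstyle\sum_x h(x)=0\Big\}
\]
is a nonzero finitely generated subgroup of $\mathbb Q$, so it is generated by a single element $\ip{h_0}{u}$. The number $s_n-\ip{N_n}{u}$ belongs to this group and is $o(n)$. Adding $o(n)$ integer multiples of $h_0$ to $N_n$ removes the discrepancy. For large $n$ the entries stay positive, since $\nu$ has full support. We thus obtain empirical distributions $p_n\to\nu$ of $n$ points with $n\ip{p_n}{u}=s_n$.

There are polynomially many empirical distributions $p$ of $n$ points, and each has probability $\exp(-n\KL(p,\mu)+O(\log n))$, uniformly in $p$ \citep[Section~11.1]{cover}. Among those with $n\ip{p}{u}=s_n$, the difference $\KL(p,\mu)-\KL(p,\nu)$ is constant. Comparing $p$ with $p_n$, we see that its conditional probability is at most
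\[
\exp\big(-n\KL(p,\nu)+n\KL(p_n,\nu)+O(\log n)\big)=\exp\big(-n\KL(p,\nu)+o(n)\big).
\]
By Pinsker's inequality, the empirical distribution converges to $\nu$ in conditional probability. Its conditional mean is $\xi_n$.
\end{proof}

Call $(A,\mu)$ a \emph{rational instance} if both $\mu$ and $u(A,\mu)\in E$ are rational.

\begin{lemma}\label{lem:measure}
There is a probability measure $\omega$ on $[-\infty,\infty]$ such that $u\equiv cA\int\nu_\alpha(u)\,\omega(d\alpha)$ for every rational instance.
\end{lemma}

\begin{proof}
To a rational instance and two of its responses $y,z$, associate the continuous function
\[
\phi(\alpha)=c\big(A(y,\nu_\alpha(u))-A(z,\nu_\alpha(u))\big)-\big(u(y)-u(z)\big),\qquad\alpha\in[-\infty,\infty].
\]
Let $\Phi$ be the set of all these functions.

We claim that $\max\phi\ge0$ for every $\phi\in\Phi$. Take the $n$-fold product of the instance. By A5 its score is $\sum_iu(x_i)$. Apply Lemma~\ref{lem:key} to the partition into level sets of this sum, with the responses $(y,\dots,y)$ and $(z,\dots,z)$. Conditioned on a cell, all coordinates have the same law. Dividing by $n$, we obtain
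\[
u(y)-u(z)\le c\big(A(y,\xi_n)-A(z,\xi_n)\big)
\]
for some $\xi_n$ as in Lemma~\ref{lem:gibbs}. Passing to the limit along a subsequence proves the claim.

The set $\Phi$ is closed under negation, by exchanging $y$ and $z$. It is also closed under addition. Indeed, a product of rational instances is rational, and each $\nu_\alpha$ factorizes over it, including for $\alpha=\pm\infty$. So every integer combination of elements of $\Phi$ has a nonnegative maximum. By scaling, this holds for rational combinations, and by continuity for real ones.

The linear span of $\Phi$ is therefore disjoint from the open convex cone of strictly negative functions in $C([-\infty,\infty])$. By the Hahn--Banach theorem, some nonzero positive continuous linear functional vanishes on $\Phi$. By the Riesz representation theorem, it is a multiple of integration against a probability measure $\omega$. The equalities $\int\phi\,d\omega=0$ are the assertion.
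\end{proof}

\subsection{End of the proof}

Let $w(v)=\int\nu_\alpha(v)\,\omega(d\alpha)$, with $\omega$ from Lemma~\ref{lem:measure}. Fix a rational $\mu$ and any margin $A$. For rational $v\in E$, the instance $(A+\nabla\Psi_A^{-1}(v),\mu)$ has score $v$, so it is rational. Since $(\nabla r)q\equiv r$ for every policy $q$, Lemma~\ref{lem:measure} gives
\begin{equation}\label{eq:identity}
v\equiv cAw(v)+c\,\Psi_A^{-1}(v).
\end{equation}

\paragraph{There is no mass at infinity.}
By Equation~\eqref{eq:identity} and Lemma~\ref{lem:homeo}, the map $v\mapsto Aw(v)\in E$ is continuous on the rational vectors. Take $\mu$ uniform on three responses and $A=B_{123}$. Let $v=(1,1,0)$ and $v_k=(1+1/k,1,0)$. By dominated convergence,
\[
w(v_k)-w(v)\to\tfrac12\,\omega(\{+\infty\})\,(1,-1,0).
\]
The matrix $B_{123}$ maps $(1,-1,0)$ to $(-1,-1,2)$, which is not constant. Hence $\omega(\{+\infty\})=0$. Using $-v$ and $-v_k$ gives $\omega(\{-\infty\})=0$.

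\paragraph{The output solves the fixed-point equation.}
Now $w$ is continuous in $(v,\mu)$, so Equation~\eqref{eq:identity} extends to all $v\in E$. It shows that $v\equiv cAw(v)$ if and only if $\Psi_A^{-1}(v)\equiv0$, that is, if and only if $v\equiv u(A,\mu)$. Thus for rational $\mu$, the score of the output is the \emph{only} solution of Equation~\eqref{eq:score}. By continuity, it is a solution for every $\mu$.

\paragraph{The measure is one-sided.}
Suppose $\omega$ gives positive mass to both $(0,\infty)$ and $(-\infty,0)$. Take $\mu$ uniform on four responses. For $L>0$, $a\in[0,1]$ and $b=1-a$, let
\[
v=(L+a,\;L-a,\;-L+b,\;-L-b),\qquad v'=(L-a,\;L+a,\;-L-b,\;-L+b).
\]
Write $w=w(v)$ and $w'=w(v')$. By symmetry, $w-w'=(d_1,-d_1,d_2,-d_2)$, where $d_1=w_1-w_2$ and $d_2=w_3-w_4$. Hence $\ip{v-v'}{w-w'}=4(ad_1+bd_2)$. As $L\to\infty$,
\[
d_1\to\int_{\alpha>0}\tanh(\alpha a)\,\omega(d\alpha),\qquad d_2\to\int_{\alpha<0}\tanh(\alpha b)\,\omega(d\alpha).
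\]
The convergence is uniform in $a$, because it is so for each $\alpha$ and the integrands are bounded. The limit of $d_1-d_2$ is continuous and strictly positive on $[0,1]$. So for large $L$ we have $w\neq w'$ for all $a$, while $ad_1+bd_2$ is negative at $a=0$ and positive at $a=1$. Choose $a$ such that $\ip{v-v'}{w-w'}=0$.

Add constants to $v$ and $v'$ so that $\ip{v}{w}=\ip{v'}{w'}=0$. Then also $\ip{v}{w'}=-\ip{v'}{w}$. The distinct probability vectors $w,w'$ are linearly independent; complete them to a basis. For each basis vector $x$, prescribe
\[
A(x,w)=\ip{x}{v}/c,\qquad A(x,w')=\ip{x}{v'}/c .
\]
The three relations just obtained say that these values are compatible with antisymmetry. So there is a margin $A$ with $cAw=v$ and $cAw'=v'$. Since $v\not\equiv v'$, Equation~\eqref{eq:score} has two solutions for a rational $\mu$, a contradiction.

Let $\tau=1/c$, and let $m$ be the law of $1-\alpha$ under $\omega$. We have shown that $m$ is one-sided and that $f$ solves Equation~\eqref{eq:fixed}. By Proposition~\ref{prop:exist}, $f=M_{\tau,m}$.

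\paragraph{The parameters are unique.}
The constant $c$ is determined by the additive margins. Suppose $\omega$ and $\tilde\omega$ define the same rule, with opponents $w$ and $\tilde w$. Fix three responses and any $A$, $\mu$ and $v$. For $r=v/c-Aw(v)$, the vector $v$ solves Equation~\eqref{eq:score} for $A+\nabla r$ under $\omega$, hence also under $\tilde\omega$. Thus $d=w(v)-\tilde w(v)$ satisfies $Ad\equiv0$ for every antisymmetric $A$. If $d\ne0$, the vectors $Ad$ would fill the plane orthogonal to $d$. So $d=0$.

Now take $\mu\propto(e^{-\theta L},1,1)$ and $v=(L,0,0)$, and let $L\to\infty$. The first entry of $w(v)$ tends to $\omega((\theta,\infty))$ whenever $\theta$ is not an atom of $\omega$, and likewise for $\tilde\omega$. Hence $\omega=\tilde\omega$. \qed

\section{Proofs of Proposition~\ref{prop:lose} and Theorem~\ref{thm:nash}}\label{app:nash}

\begin{proof}[Proof of Proposition~\ref{prop:lose}]
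If $m$ is supported in $\{0,1\}$, the opponent is $w=\theta\mu+(1-\theta)\pi$ with $\theta=m(\{1\})$. By Equation~\eqref{eq:score} and antisymmetry,
\[
cA(\pi,\mu)=cA(\pi-\mu,w)=\ip{\pi-\mu}{u}=J(\pi,\mu)\ge0 .
\]

Otherwise, there is a bounded open interval $I$ with $\omega(I)>0$ whose closure avoids $0$ and $1$. Let $t_1<t_2<t_3$ consist of the endpoints of $I$ and one point of $(0,1)$ outside its closure. On $\Y=\{0,1,2,3\}$, put
\[
v(j)=jL,\qquad\mu(j)\propto\exp\Big(-L\sum_{1\le i\le j}t_i\Big).
\]
Then $\nu_\alpha(v)(j)\propto\exp(L\sum_{i\le j}(\alpha-t_i))$. For $\alpha\notin\{t_1,t_2,t_3\}$, this tends as $L\to\infty$ to the point mass at $j(\alpha)=\#\{i:t_i<\alpha\}$. The function $j$ is constant on $I$, and the three values $j(0)$, $j(1)$ and $j(I)$ are distinct.

Write $\pi=\nu_1(v)$ and $w=w(v)$, and note that $\mu=\nu_0(v)$. Restrict $\mu,\pi,w$ to these three coordinates. Every limit point of the resulting $3\times3$ matrix is triangular, with diagonal entries $1$, $1$ and at least $\omega(I)$. So for large $L$ there are vectors $a,b$, supported on these coordinates, such that
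\[
\ip a\pi=\ip b\mu=1,\qquad\ip a\mu=\ip b\pi=\ip aw=\ip bw=0 .
\]
The margin $B=ba^\top-ab^\top$ satisfies $Bw=0$ and $B(\pi,\mu)=-1$. For every $s$, the vector $v$ solves Equation~\eqref{eq:score} for $A_s=\nabla v/c+sB$. The output on $A_s$ is therefore $\pi$.

Represent $A_s$ with the weight $\lambda=2\|A_s\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute entry. As $s\to\infty$,
\[
\P(\pi\succ\mu)=\frac12+\frac{A_s(\pi,\mu)}{2\|A_s\|_\infty}\longrightarrow\frac12-\frac1{2\|B\|_\infty}<\frac12 .
\]
If $\omega$ is a point mass, the $3\times3$ matrix tends to the identity as $L\to\infty$. Then $a$ and $b$ tend to distinct coordinate vectors, so $\|B\|_\infty\to1$ and the right side tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
By Theorem~\ref{thm:main}, the rule is some $M_{\tau,m}$.

\emph{(a) implies (c) and (d).} For $m=\delta_0$, the constant in Equation~\eqref{eq:score} is fixed by $A(\pi,\pi)=0$. This gives
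\begin{equation}\label{eq:nash}
A(y,\pi)=\tau\Big(\log\frac{\pi(y)}{\mu(y)}-\KL(\pi,\mu)\Big).
\end{equation}
Hence $\P(y\succ\pi)\le1/2+(\tau/\lambda)\log(1/\mu(y))$, which proves (c). A Condorcet winner beats every policy except its own point mass, so (c) gives the second half of (d). The first half follows from Proposition~\ref{prop:lose}.

\emph{(c) implies (b).} A Nash equilibrium $\pi$ of $\P_\circ$ satisfies $B_{123}\pi\le0$. The entries of $B_{123}\pi$ sum to zero, so $B_{123}\pi=0$ and $\pi$ is uniform.

\emph{(b) implies (a).} Fix $\mu$, and let $\bar\pi$ be the uniform policy. By (b), the scores converge as $\lambda\to\infty$. The margin is $\lambda B_{123}/6$. Dividing Equation~\eqref{eq:score} by $\lambda$ and taking the limit gives $B_{123}\bar\pi^m\equiv0$. As above, $\bar\pi^m$ is then uniform. For $\mu\propto(t,1,1)$, this says that
\[
\int\frac{t^\beta}{t^\beta+2}\,m(d\beta)=\frac13\qquad\text{for all }t>0 .
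\]
Let $m_0=m(\{0\})$. Letting $t\to\infty$ and $t\to0$ gives
\[
m((0,\infty))+m_0/3=1/3,\qquad m((-\infty,0))+m_0/3=1/3 .
\]
Their sum is $1-m_0/3=2/3$, so $m_0=1$.

\emph{(d) implies (a).} By Proposition~\ref{prop:lose}, $\pi^m=\theta\mu+(1-\theta)\pi$ for some $\theta\in[0,1]$. Suppose $\theta>0$. Take $\mu$ uniform on three responses, with
\[
\P(1\succ2)=\P(1\succ3)=1/2+\epsilon,\qquad\P(2\succ3)=1,\qquad 0<\epsilon<\theta/12 .
\]
Response $1$ is a Condorcet winner. Since $\pi^m(3)\ge\theta/3$, we have
\[
\P(2\succ\pi^m)\ge1/2+\theta/6-\epsilon>1/2+\epsilon\ge\P(1\succ\pi^m).
\]
So $\pi(2)>\pi(1)$ for every $\lambda$, contradicting (d).
\end{proof}

\section{Proofs of Proposition~\ref{prop:robust} and Theorem~\ref{thm:part}}\label{app:part}

We use the construction of \citet{mcgarvey}. Let $\sigma_{yz}$ put unit mass on each of the two rankings
\[
y\succ z\succ x_1\succ\dots\succ x_k\qquad\text{and}\qquad x_k\succ\dots\succ x_1\succ y\succ z,
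\]
where $x_1,\dots,x_k$ are the other responses. Its margin is $1$ at $(y,z)$, $-1$ at $(z,y)$, and $0$ elsewhere. So the panel $s(A)\eqdef\sum_{y\ne z}\max(A(y,z),0)\,\sigma_{yz}$ has margin $A$ and is continuous in $A$.

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
We test at an intermediate point, as in the argument of \citet{minty} for monotone operators. Let $\pi=f(A)$, $q=(\pi+\pi^*)/2$ and $r=\tau\log(q/\mu)$. Take $\gamma=s(\nabla r-A)$, so that $f(A+A_\gamma)=f(\nabla r)=q$. By antisymmetry and Equation~\eqref{eq:nash} for $\pi^*$,
\[
A(\pi,q)=\tfrac12A(\pi,\pi^*)=\tfrac\tau2\,\ip{\pi-\pi^*}{\log(\pi^*/\mu)}=\tau\,\ip{q-\pi^*}{\log(\pi^*/\mu)}.
\]
Since $\pi-q=q-\pi^*$, we deduce that
\[
A_\gamma(q,\pi)=A(\pi,q)-\ip{\pi-q}{r}=-\tau J(q,\pi^*).
\]
By Pinsker's inequality, $J(q,\pi^*)\ge\|q-\pi^*\|_1^2=\|\pi-\pi^*\|_1^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
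First consider regularized NLHF. It satisfies A1, A2 and A5 by Proposition~\ref{prop:exist}. Let $u,u'$ be the scores of $\pi,\pi'$. Applying Equation~\eqref{eq:nash} to both policies gives
\[
A_\gamma(\pi',\pi)=-A_{\sigma+\gamma}(\pi,\pi')-A_\sigma(\pi',\pi)=\tau\ip{\pi'-\pi}{u'-u}=\tau J(\pi,\pi').
\]
This is the stated identity, and it implies A6.

Conversely, let $g$ be a nontrivial panel rule satisfying A1, A2, A5 and A6. We omit $\mu$ when it is fixed.

\emph{The rule depends only on the margin.} Suppose $A_\gamma=0$, and put $p=g(\sigma+\gamma)$ and $q=g(\sigma)$. For any margin $B$, apply A6 to the group $\gamma+\epsilon s(B)$, whose margin is $\epsilon B$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $B(p,q)\ge0$. For $B=qp^\top-pq^\top$, this reads $\ip pq^2\ge\|p\|_2^2\|q\|_2^2$. Hence $p=q$: adding a panel with zero margin has no effect.

Now suppose $A_\sigma=A_{\sigma'}$, and let $\bar\sigma$ be $\sigma$ with every ranking reversed. Both $\sigma+\bar\sigma$ and $\sigma'+\bar\sigma$ have zero margin, so
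\[
g(\sigma)=g(\sigma+\bar\sigma+\sigma')=g(\sigma').
\]
Thus $g(\sigma,\mu)=f(A_\sigma,\mu)$, where $f(A,\mu)\eqdef g(s(A),\mu)$. The map $f$ inherits A1, A2 and A5. Axiom A6 becomes
\begin{equation}\label{eq:part}
(A'-A)\big(f(A'),f(A)\big)\ge0\qquad\text{for all margins }A,A'.
\end{equation}

\emph{Equal treatment holds.} Suppose $y$ and $z$ have the same row, and hence the same column. If $\mu$ is rational, split all responses into copies of equal reference mass. Exchanging any two of the copies of $y$ and $z$ leaves the instance unchanged, so by A2 all these copies have the same probability. Summing over copies gives $\pi(y)/\mu(y)=\pi(z)/\mu(z)$. By A1 this extends to every $\mu$.

\emph{The rule is regularized NLHF.} Lemma~\ref{lem:additive} now applies and gives $f(\nabla r,\mu)\propto\mu e^{cr}$. Inequality~\eqref{eq:part} with $A=T_0$ and $A'=T_1$ shows that $c\ge0$.

If $c=0$, then $f(\nabla r)=\mu$. Applied to $\nabla r$ and an arbitrary margin $A$, inequality~\eqref{eq:part} gives $A(f(A),\mu)\ge\ip{f(A)-\mu}{r}$ for all $r$. This forces $f(A)=\mu$, so the rule would be trivial.

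Hence $c>0$. Put $\tau=1/c$. Proposition~\ref{prop:robust} and inequality~\eqref{eq:part} together give $f(A)=\pi^*$ for every margin $A$.
\end{proof}

\end{document}
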